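# Guaranteed Savings of Local Measurements in Quantum Sequential Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many copies a sequential test without quantum memory is guaranteed to save over the best collective measurement on a fixed number of copies. We consider two equiprobable full-rank states of any finite dimension, in the limit of vanishing error. For every pair, measuring all copies in one fixed basis saves at least a quarter of them on average. For pairs that a unitary swaps, which include all qubit pairs of equal purity, a random choice between two bases saves at least a third, and an adaptive choice at least a half. One family of qubit pairs shows that all three constants are optimal, the last even for collective sequential strategies. Adaptive measurements also save half for every pair with Chernoff exponent at least 15. The proofs rest on dimension-free lower bounds on the measured relative entropy.

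---

*Introduction.*—There are two ways to reduce the number of copies needed to tell two quantum states apart. One can store the copies and measure them jointly, or one can measure them individually and stop when the evidence suffices. The first requires a quantum memory, and the second only a running total. It is therefore useful to know how they compare.

Martínez Vargas *et al.* [1] made this comparison for qubit pairs of equal purity. They found that a fixed projective measurement, followed by the sequential probability ratio test (SPRT) [2], beats the best collective test of fixed length. Their main text reports savings of 25–50%, and their supplement reports at least 50%. They did not determine what can be guaranteed for arbitrary states.

Later work identified the optimal sequential rates. Li, Tan and Tomamichel [3] showed that adaptive single-copy tests attain both measured relative entropies. Ji and Regula [4] showed that one sequence of block measurements attains both quantum relative entropies. Composite hypotheses are treated in Ref. [5]. These results do not bound the saving. The only dimension-free guarantee that we know of comes from the fidelity [6,7], and it says that the saving is nonnegative. Bounds obtained by pinching [8] lose a term that grows with the dimension.

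Here we show that every full-rank pair admits a fixed basis for which

$$
\langle N\rangle\le\left(\tfrac34+o(1)\right)N_{\rm Ch}, \tag{1}
$$

where $\langle N\rangle$ is the mean number of copies with equal priors and $N_{\rm Ch}$ is the optimal fixed sample size. The constant cannot be lowered, even for qubits of equal purity. Thus the figure of 25% holds in every dimension and is exact, whereas 50% cannot be guaranteed with one basis. We then show how much randomness and adaptivity add.

Let us first fix the setting. The states $\rho\neq\sigma$ are finite-dimensional, full-rank and equally likely, and the error threshold $\epsilon$ tends to zero. Logarithms are natural. The quantum Chernoff bound [7,9] gives

$$
N_{\rm Ch}\sim\frac{\log(1/\epsilon)}{\xi},\qquad
\xi=-\log\min_{0\le s\le1}Q_s,\qquad Q_s=\operatorname{tr}\rho^{1-s}\sigma^s. \tag{2}
$$

We call $(\rho,\sigma)$ a *mirror pair* if some unitary satisfies $U\rho U^\dagger=\sigma$ and $U\sigma U^\dagger=\rho$. Examples are qubits of equal purity, and any two pure states subjected to the same depolarizing noise.

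*One fixed basis.*—Suppose that each copy is measured in the same way, with outcome distributions $p$ and $q$ under the two hypotheses. The SPRT is optimal and has conditional means $\langle N\rangle_0\sim\log(1/\epsilon)/D(p\|q)$ and $\langle N\rangle_1\sim\log(1/\epsilon)/D(q\|p)$. This holds whether $\epsilon$ bounds the mean error or the posterior error of each run [1]. Hence

$$
R:=\lim_{\epsilon\to0}\frac{\langle N\rangle}{N_{\rm Ch}}
=\frac{\xi}{2}\left(\frac1{D(p\|q)}+\frac1{D(q\|p)}\right). \tag{3}
$$

Let $R_{\rm basis}$ be the infimum of $R$ over orthonormal bases. In the Supplemental Material we find, for every pair, a basis with

$$
D(p\|q)\ge\xi,\qquad D(q\|p)\ge\xi,\qquad D(p\|q)+D(q\|p)\ge3\xi. \tag{4}
$$

The first two inequalities say that, to leading order, the test is no slower than $N_{\rm Ch}$ under either hypothesis. All three together give $R_{\rm basis}\le3/4$.

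For $\xi\le\log9$, the basis that attains the fidelity suffices. For larger $\xi$ it can lose almost the whole advantage, and we use a basis that maximizes one of the two relative entropies. Its optimality condition shows that $(\rho,\sigma)$ is the image, under a channel, of a pair consisting of a pure state and an explicit matrix. This pair is an instance of a reverse test, in a broader sense than Matsumoto's classical one [10], and all our estimates can be made on it.

*Beyond one basis.*—Let $R_{\rm rand}$ be the infimum of $R$ when the basis for each copy is drawn from a fixed distribution and recorded. For a mirror pair, mixing the basis of Eq. (4) with its mirror image gives $R_{\rm rand}\le2/3$.

If the basis may depend on earlier outcomes, the optimal rates are the measured relative entropies [3],

$$
D_0=\sup D(p\|q),\qquad D_1=\sup D(q\|p),
$$

where each supremum runs over single-copy measurements. The resulting ratio is $R_{\rm ad}=\frac\xi2(1/D_0+1/D_1)$. We prove, for every pair,

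$$
D_0+D_1\ge-4\log\operatorname{tr}\sqrt\rho\sqrt\sigma, \tag{5}
$$

$$
sD_0\ge-\log Q_s-(1-s+s\log s),\qquad 0<s<1. \tag{6}
$$

For quantum relative entropies, Eq. (5) is known, because each term is at least half of the right-hand side [11]. For measured relative entropies that termwise bound is false, and only the sum survives. Equation (5) and a refinement of Eq. (6) yield

$$
R_{\rm ad}\le\tfrac12\qquad\text{for every mirror pair, and for every pair with }\xi\ge15. \tag{7}
$$

For well-separated states, a generalized measurement can replace adaptivity. A fixed three-outcome measurement has $R\le\frac12+O(\xi^{-1}\log\xi)$ as $\xi\to\infty$, uniformly in the dimension.

*Ultimate limits.*—Take two qubits with eigenvalues $1-\gamma^2$ and $\gamma^2$, whose leading eigenvectors have squared overlap $\gamma$. As $\gamma\to0$, a basis can bring one relative entropy to about $2\xi$, but only by leaving the other near $\xi$. Both quantum relative entropies are also about $2\xi$. This family matches all three upper bounds, so that over mirror pairs

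$$
\sup R_{\rm basis}=\tfrac34,\qquad \sup R_{\rm rand}=\tfrac23,\qquad \sup R_{\rm ad}=\tfrac12. \tag{8}
$$

The first equality also holds over all pairs. The last is unchanged if the sequential test is given an unlimited quantum memory.

*The remaining cases.*—We have not proved $R_{\rm ad}\le1/2$ for pairs without mirror symmetry when $\xi<15$. There we obtain $R_{\rm ad}\le3/4$, and also $R_{\rm ad}\le\frac12+\frac1{8(\xi-1)}$ if $\xi>1$. We conjecture that $1/2$ holds throughout. Also open are the constant for random bases over all pairs and the exact constant for a fixed generalized measurement.

---

# Supplemental Material

Section I proves the lower bounds in Eq. (8). Section II develops the reduction to a pure state. Sections III and IV apply it to fixed and adaptive measurements. Throughout, $\rho\ne\sigma$ have full rank, so $Q_s$ attains its minimum in $(0,1)$. We write $J=D(p\|q)+D(q\|p)$.

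For a mirror pair, $D_0=D_1$ and $Q_s=Q_{1-s}$. Convexity in $s$ then gives $\xi=-\log Q_{1/2}$.

## I. Converse proof

We use the converse of Refs. [1,3]. Every sequential strategy, including those with weak and collective measurements, satisfies $\langle N\rangle_0\ge(1-o(1))\log(1/\epsilon)/D(\rho\|\sigma)$. The same holds for $\langle N\rangle_1$ with the states exchanged.

**Theorem 1.** *Let $0<\gamma<1/3$ and $L=\log(1/\gamma)$. Let $\rho,\sigma$ be qubit states with eigenvalues $1-\gamma^2,\gamma^2$, whose leading eigenvectors have squared overlap $\gamma$. Then*

$$
R_{\rm basis}\ge\frac{L-\log3}{2}\left(\frac1{2L}+\frac1{L+\log4}\right),\qquad
R_{\rm rand}\ge\frac{2(L-\log3)}{3L+\log4},
$$

*and every sequential strategy has $\liminf_{\epsilon\to0}\langle N\rangle/N_{\rm Ch}\ge(L-\log3)/(2L)$. As $\gamma\to0$, these bounds tend to $3/4$, $2/3$ and $1/2$.*

*Proof.* The states form a mirror pair with $Q_{1/2}=\gamma+2(1-\gamma)\gamma\sqrt{1-\gamma^2}\le3\gamma$. Hence $\xi\ge L-\log3$. Since $\rho,\sigma\ge\gamma^2\mathbb 1$, both quantum relative entropies are at most $2L$, and so are all measured ones. This proves the last bound.

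Given a basis, label its outcomes so that $p_0\ge q_0$. Then $D(p\|q)\le\log(1/q_0)$ and $D(q\|p)\le\log(1/p_1)$. Moreover,

$$
q_0+p_1\ge1-\tfrac12\|\rho-\sigma\|_1\ge1-\sqrt{1-\gamma}\ge\gamma/2.
$$

So one of the two relative entropies is at most $L+\log4$, which proves the first bound.

It follows that every basis has $J\le3L+\log4$. A recorded random choice of basis averages the relative entropies, so it obeys the same bound. The second claim follows from $R\ge2\xi/J$. ∎

The unbiased measurement of Ref. [1] has $q_0=p_1\ge\gamma/4$. Its saving therefore tends to zero on this family.

## II. Reduction to a pure state

Let $(\lambda_i,u_i)$ and $(\mu_j,v_j)$ be the eigenvalues and eigenvectors of $\rho$ and $\sigma$. We use Petz's quasi-entropies [12],

$$
S_m(\rho,\sigma)=\sum_{i,j}\lambda_i\,m(\mu_j/\lambda_i)\,|\langle u_i|v_j\rangle|^2,\qquad
m(\mu)=\int_{(0,\infty)}\frac{\mu}{\mu+\tau}\,d\nu(\tau), \tag{S1}
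$$

where $\nu$ is a positive measure. For singular states, terms with $\lambda_i=0$ are omitted. By Löwner's theorem, every operator monotone $m$ with $m(0^+)=0$ and $m(\mu)/\mu\to0$ at infinity has this form. The choice $m(\mu)=\mu^s$ gives $Q_s$.

We write $h_\tau$ for $S_m$ with $m(\mu)=\mu/(\mu+\tau)$. Up to normalization, this is the harmonic mean that Ref. [13] relates to the Helstrom error. Minimizing over each entry $\langle u_i|Z|v_j\rangle$ separately shows that

$$
h_\tau(\rho,\sigma)=\min_Z\left\{\operatorname{tr}\rho(\mathbb 1-Z)(\mathbb 1-Z)^\dagger+\tau^{-1}\operatorname{tr}\sigma Z^\dagger Z\right\}.
$$

The Kadison–Schwarz inequality now gives Petz's monotonicity theorem: a channel cannot decrease $h_\tau$, and hence cannot decrease any $S_m$.

Given a basis with $p_i=\rho_{ii}$, define

$$
|\psi\rangle=\sum_i\sqrt{p_i}\,|i\rangle,\qquad \Lambda(X)_{ij}=\frac{\rho_{ij}}{\sqrt{p_ip_j}}X_{ij}. \tag{S2}
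$$

The map $\Lambda$ multiplies entrywise by a positive matrix with unit diagonal. It is therefore a channel, and it sends $|\psi\rangle\langle\psi|$ to $\rho$.

The first lemma collects known facts about the Fuchs–Caves basis [6,7], together with a known classical inequality.

**Lemma 1.** *There is a basis such that, with $F=(\sum_i\sqrt{p_iq_i})^2$ and $t=\sqrt{1-F}$,*

$$
Q_s\ge F,\qquad h_\tau\ge\frac F{1+\tau},\qquad D(p\|q),\,D(q\|p)\ge-\log F,\qquad J\ge4t\operatorname{artanh}t.
$$

*Proof.* Use an eigenbasis of $G=\rho^{-1/2}(\rho^{1/2}\sigma\rho^{1/2})^{1/2}\rho^{-1/2}$. Since $\sigma=G\rho G$, the channel $\Lambda$ sends the pure state $\sum_i\sqrt{q_i}|i\rangle$ to $\sigma$. Thus $S_m(\rho,\sigma)\ge F\,m(1)$, which gives the first two bounds. The third is Jensen's inequality.

For the last, define $j(c)=\sqrt{1-c^2}\operatorname{artanh}\sqrt{1-c^2}$. With $w_i=(p_i+q_i)/2$, we have $J=4\sum_iw_i\,j(\sqrt{p_iq_i}/w_i)$. It suffices to show that $j$ is convex. At $c=1/\cosh y$,

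$$
-j'(c)=\cosh y+y/\sinh y.
$$

The derivative of this expression in $y$ is $\cosh y\,(\sinh y\cosh y-y)/\sinh^2y>0$. Since $c$ decreases with $y$, the function $j'$ is increasing. ∎

We now turn to the basis that attains $D_0$. By Ref. [14],

$$
D_0=\sup_{\omega>0}\{\operatorname{tr}\rho\log\omega+1-\operatorname{tr}\sigma\omega\}. \tag{S3}
$$

Both states have full rank, so the objective tends to $-\infty$ if an eigenvalue of $\omega$ tends to $0$ or $\infty$. A maximizer therefore exists, and it satisfies the stationarity condition

$$
\sigma=\int_0^\infty(\omega+t)^{-1}\rho\,(\omega+t)^{-1}dt.
$$

Take an eigenbasis of $\omega$, with eigenvalues $x_i$, and define $\psi$ and $\Lambda$ by Eq. (S2). In this basis,

$$
\sigma_{ij}=k(x_i,x_j)\rho_{ij},\qquad k(x,y)=\int_0^\infty\frac{dt}{(x+t)(y+t)}=\frac{\log x-\log y}{x-y}.
$$

In particular $q_i=p_i/x_i$, so $\operatorname{tr}\sigma\omega=1$ and $D_0=D(p\|q)$. Define

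$$
K=\int_0^\infty(\omega+t)^{-1}|\psi\rangle\langle\psi|(\omega+t)^{-1}dt.
$$

This is a density matrix, since $K_{ii}=q_i$. We write $\langle X\rangle_\psi=\langle\psi|X|\psi\rangle$.

**Lemma 2.** *In this basis:*

*(a) $S_m(\rho,\sigma)\ge\langle m(K)\rangle_\psi$ for every $m$ in Eq. (S1).*

*(b) $D_0\ge\langle\log X\rangle_\psi-\log\operatorname{tr}KX$ for every $X>0$.*

*(c) $\langle K\rangle_\psi\ge\exp(-\min\{D(p\|q),D(q\|p)\})$.*

*(d) $h_\tau(\rho,\sigma)\ge1-0.228\,D_0-2.02\,\tau$ for every $\tau>0$.*

*Proof.* Part (a) follows from $\Lambda(K)=\sigma$.

For (b), replace $(\rho,\sigma)$ by $(|\psi\rangle\langle\psi|,K)$ in Eq. (S3). The objective is concave. By the definition of $K$ it is stationary at the same $\omega$, where its value is $D_0$. Now evaluate it at $X/\operatorname{tr}KX$.

For the other parts, take $a>0$ and put

$$
|\phi_a\rangle=\int_0^\infty\frac{(\omega+t)^{-1}|\psi\rangle}{a+t}\,dt=\sum_i\sqrt{p_i}\,k(x_i,a)|i\rangle.
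$$

Since $\int_0^\infty(a+t)^{-2}dt=1/a$, the Cauchy–Schwarz inequality gives

$$
K\ge a|\phi_a\rangle\langle\phi_a|. \tag{S4}
$$

The function $f(w)=w/(e^w-1)=\frac w2\coth\frac w2-\frac w2$ is convex, with $f(0)=1$, and

$$
\langle\psi|\phi_a\rangle=\frac1a\sum_ip_i\,f\!\left(\log\frac{x_i}a\right)=\sum_iq_i\,f\!\left(\log\frac a{x_i}\right).
$$

By Jensen's inequality, this is at least $1/a$ when $\log a=D(p\|q)$. It is at least $1$ when $\log a=-D(q\|p)$. Both choices in Eq. (S4) prove (c).

For (d), let

$$
\chi(x)=\int_0^\infty\frac{(x-1)^2\,dt}{(1+t)(x+t)^2}=\log x-1+\frac1x,
$$

so that $\sum_ip_i\chi(x_i)=D_0$. By Cauchy–Schwarz,

$$
[k(1,a)-k(x,a)]^2=\left[\int_0^\infty\frac{(x-1)\,dt}{(1+t)(x+t)(a+t)}\right]^2\le\frac{\chi(x)\chi(a)}{(a-1)^2}.
$$

Choose $a=e^3$ and $\phi=\phi_a/k(1,a)$. Then $\|\psi-\phi\|^2\le D_0\,\chi(e^3)/9\le0.228\,D_0$. Also, Eq. (S4) reads $K\ge|\phi\rangle\langle\phi|/\ell$, with $\ell=(\frac23\sinh\frac32)^2<2.02$. Finally,

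$$
\left\langle\frac{\tau}{K+\tau}\right\rangle_\psi
=\max_v\left\{2\operatorname{Re}\langle v|\psi\rangle-\|v\|^2-\frac{\langle v|K|v\rangle}\tau\right\}
\le\|\psi-\phi\|^2+\tau\ell.
$$

To see the inequality, write $\psi=(\psi-\phi)+\phi$ and complete the two squares. Part (a) now gives (d). ∎

Next we bound the quasi-entropies associated with the operator monotone functions

$$
m_{s,d}(\mu)=\frac{\mu^s}{1+d\mu^s},\qquad 0<s<1,\quad d\ge0.
$$

Put $C(s)=1-s+s\log s$, and note that $0\le C(s)\le(1-s)^2$.

**Lemma 3.** *Let $\Theta=\langle m_{s,d}(K)\rangle_\psi$.*

*(a) For every $0<\zeta<1$,*

$$
-\log\Theta\le sD_0+C(s)+\zeta+d\,\Theta\left(1+\log\frac1{\zeta\Theta}\right).
$$

*(b) Let $s=1/2$ and $d=1$. If $\Theta<1/4$, then $\Theta\ge\frac12e^{-D_0/2}$. If $\Theta<1/9$, then $\Theta\ge(\frac23)^{3/2}e^{-D_0/2}$.*

*Proof.* Lemma 2 gives $0<\Theta\le Q_s<1$. Beyond this we use only Lemma 2(b), which remains true when $K$ is increased. We may therefore assume $K>0$, by adding a vanishing multiple of the identity.

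Write $m=m_{s,d}$, and let $B\ge0$ be the gradient at $K$ of the concave function $X\mapsto\langle m(X)\rangle_\psi$. Set

$$
\beta=\operatorname{tr}KB=\langle Km'(K)\rangle_\psi>0,\qquad \alpha=\Theta-\beta>0.
$$

Concavity gives $\langle m(X)\rangle_\psi\le\alpha+\operatorname{tr}XB$ for all $X\ge0$. Let $\widetilde m(\mu)=\mu/m(\mu)=\mu^{1-s}+d\mu$. Taking $X=|\phi\rangle\langle\phi|$ yields

$$
|\langle\psi|\phi\rangle|^2\le\widetilde m(\|\phi\|^2)\,(\alpha+\langle\phi|B|\phi\rangle).
$$

Fix $\eta>0$, and bound the concave function $\widetilde m$ by its tangent $c_0+c_1\mu$ at $\alpha/\eta$. The arithmetic–geometric mean inequality then gives, for $t>0$,

$$
2t\operatorname{Re}\langle\psi|\phi\rangle\le t^2(c_0+c_1\|\phi\|^2)+\alpha+\langle\phi|B|\phi\rangle.
$$

With $t^2=\eta/c_1$ and $\phi=t(B+\eta)^{-1}\psi$, this becomes

$$
\langle(B+\eta)^{-1}\rangle_\psi\le c_0+c_1\alpha/\eta=\widetilde m(\alpha/\eta). \tag{S5}
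$$

For $0<\eta_0<\eta_1$, write $\log(B+\eta_0)=\log(B+\eta_1)-\int_{\eta_0}^{\eta_1}(B+\eta)^{-1}d\eta$. Jensen's inequality gives $\langle\log(B+\eta_1)\rangle_\psi\ge-\log\langle(B+\eta_1)^{-1}\rangle_\psi$. Using Eq. (S5), and Lemma 2(b) with $X=B+\eta_0$, we obtain

$$
-D_0\le\log\widetilde m(\alpha/\eta_1)+\int_{\eta_0}^{\eta_1}\widetilde m(\alpha/\eta)\,d\eta+\log(\beta+\eta_0). \tag{S6}
$$

For (a), choose $\eta_0=\zeta\alpha$ and $\eta_1=\alpha\Theta^{-1/s}$. The three terms on the right are at most, respectively,

$$
\frac{1-s}s\log\Theta+d\Theta,\qquad
\frac{\alpha}{s\Theta}+d\Theta\log\frac1{\zeta\Theta^{1/s}},\qquad
\log(s\Theta)+\frac{\beta+\zeta\alpha}{s\Theta}-1.
$$

Add them, multiply by $s$, and use $\alpha+\beta=\Theta$ and $s<1$.

For (b), choose $\eta_0=\alpha/4$ and $\eta_1=1/(4\alpha)$. Equation (S6) becomes

$$
-D_0\le\log\left[2\alpha\left(\Theta-\tfrac34\alpha\right)\right]+1+g(\alpha),\qquad
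g(\alpha)=\log(1+2\alpha)-2\alpha\log\alpha-\alpha.
$$

The function $g$ is concave and increasing on $(0,1/4]$. Put $w=\alpha/\Theta\in(0,1)$. The bracket equals $\frac23\Theta^2[1-\frac94(w-\frac23)^2]$, so

$$
-D_0-2\log\Theta\le0.595-\tfrac94\left(w-\tfrac23\right)^2+g(w\Theta).
$$

If $\Theta<1/9$, the right-hand side is at most $0.595+g(1/9)<1.173<\log(27/8)$.

If $\Theta<1/4$, bound $g(w\Theta)\le g(w/4)$ by the tangent of $g$ at $1/6$ and maximize over $w$. The right-hand side is then at most

$$
0.595+g(1/6)+\frac{g'(1/6)^2}{144}<0.595+0.719+0.031<\log4.
$$

These are the two claims. ∎

Taking $d=0$ and $\zeta\to0$ in (a), and using $\Theta\le Q_s$, proves Eq. (6).

## III. Fixed measurements in arbitrary dimension

**Theorem 2.** *Every full-rank pair admits a basis with $D(p\|q)\ge\xi$, $D(q\|p)\ge\xi$ and $J\ge3\xi$. Hence $R_{\rm basis}\le3/4$. For mirror pairs, $R_{\rm rand}\le2/3$.*

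*Proof.* Suppose first that $\xi\le\log9$, and use the basis of Lemma 1. Since $F\le e^{-\xi}$, both relative entropies are at least $\xi$. With $\delta=1-e^{-\xi}\le8/9$,

$$
J-3\xi\ge4\sqrt\delta\operatorname{artanh}\sqrt\delta+3\log(1-\delta)
=\sum_{n\ge1}\left(\frac4{2n-1}-\frac3n\right)\delta^n.
$$

All coefficients after the first are negative, so the sum divided by $\delta$ is decreasing. It is therefore enough to check $\delta=8/9$. There the sum equals $\frac{8\sqrt2}3\log(3+2\sqrt2)-3\log9>6.64-6.60>0$.

Now suppose that $\xi>\log9$. Exchanging the states if necessary, assume that $Q_s$ is minimized at some $s\le1/2$, and use the basis of Lemma 2. Since $0\le K\le\mathbb 1$,

$$
e^{-\xi}\ge\langle K^s\rangle_\psi\ge\langle K^{1/2}\rangle_\psi\ge\langle K\rangle_\psi.
$$

By Lemma 2(c), both relative entropies are at least $\xi$.

On $[0,1]$ we have $\sqrt\mu\ge m_{1/2,1}(\mu)+\mu/2$. Thus $\Theta=\langle m_{1/2,1}(K)\rangle_\psi<1/9$, and Lemmas 2(c) and 3(b) give

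$$
e^{-\xi}\ge\Theta+\tfrac12\langle K\rangle_\psi
\ge\tfrac23\left[\sqrt{\tfrac23}\,e^{-D(p\|q)/2}\right]+\tfrac13\left[\tfrac32\,e^{-D(q\|p)}\right]\ge e^{-J/3}.
$$

The last step is the weighted arithmetic–geometric mean inequality. This proves Eq. (4).

If $x,y\ge1$ and $x+y\ge3$, then $xy\ge x+y-1$, and so $1/x+1/y\le3/2$. Hence $R_{\rm basis}\le3/4$.

For a mirror pair, the basis $\{U^\dagger|i\rangle\}$ exchanges $p$ and $q$. Choosing between the two bases with a fair coin makes both relative entropies equal to $J/2\ge3\xi/2$. Hence $R_{\rm rand}\le2/3$. ∎

The next result shows that the limits $3/4$ and $2/3$ of Theorem 1 are specific to projective measurements.

**Theorem 3.** *If $\xi\ge7$, there is a three-outcome measurement with*

$$
R\le\frac12\left(1-\frac6\xi\right)^{-1}\left(1-\frac{3\log\xi}\xi\right)^{-1}.
$$

*Proof.* Let $s$ minimize $Q_s$, and put $\kappa=1/\xi$ and $\xi'=\xi-3\log\xi>0$. By Ref. [7], for each $c>0$ the projector $\Pi$ onto the positive part of $\rho-c\sigma$ satisfies

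$$
\operatorname{tr}\rho(\mathbb 1-\Pi)+c\operatorname{tr}\sigma\Pi\le c^sQ_s.
$$

Take $c=e^{\xi'/s}$, and argue likewise with the states exchanged. This gives projectors $\Pi_0,\Pi_1$ with

$$
\operatorname{tr}\rho\Pi_0,\ \operatorname{tr}\sigma\Pi_1\ge1-\kappa^3,\qquad
\operatorname{tr}\sigma\Pi_0\le\kappa^3e^{-\xi'/s},\qquad
\operatorname{tr}\rho\Pi_1\le\kappa^3e^{-\xi'/(1-s)}.
$$

Let $P\le\Pi_0$ project onto the eigenspaces of $\Pi_0\Pi_1\Pi_0$ with eigenvalue above $\kappa^2$. Then

$$
\operatorname{tr}\rho P\le\kappa^{-2}\left(\|\Pi_1\sqrt\rho\|_2+\|(\mathbb 1-\Pi_0)\sqrt\rho\|_2\right)^2\le4\kappa.
$$

Also $\|\Pi_1(\Pi_0-P)\|\le\kappa$, so $\Pi_0-P+\Pi_1\le(1+\kappa)\mathbb 1$. The operators $E_0=(\Pi_0-P)/(1+\kappa)$, $E_1=\Pi_1/(1+\kappa)$ and $\mathbb 1-E_0-E_1$ thus form a measurement, with $p_0,q_1\ge1-6\kappa$. Therefore

$$
D(p\|q)\ge p_0\log(1/q_0)-\log2\ge(1-6\kappa)\xi'/s,
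$$

because $3(1-6\kappa)\log\xi\ge\log2$. Similarly, $D(q\|p)\ge(1-6\kappa)\xi'/(1-s)$. Substitution in Eq. (3) completes the proof. ∎

## IV. Adaptive measurements

We first recall why $R_{\rm ad}$ is attained, following Ref. [3]. Let $Z_n$ be the accumulated log-likelihood ratio in favour of $\sigma$. Measure in a basis attaining $D_0$ when $Z_n\le0$, and in one attaining $D_1$ otherwise. Stop when $|Z_n|\ge\log[(1-\epsilon)/\epsilon]$, so that the posterior error is at most $\epsilon$.

Under $\rho$, the mean of $e^{Z_n/2}$ is at most $c^n$ for some $c<1$. The stopping time therefore has finite mean, and the second basis is used at most $1/(1-c)$ times on average. The increments of $Z_n$ are bounded, so optional stopping gives $D_0\langle N\rangle_0\le\log(1/\epsilon)+O(1)$. The same argument applies under $\sigma$.

**Theorem 4.** *Every full-rank pair satisfies $D_0+D_1\ge-4\log Q_{1/2}$. In particular, $R_{\rm ad}\le1/2$ for mirror pairs.*

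*Proof.* The states $\frac12(\rho\oplus\sigma)$ and $\frac12(\sigma\oplus\rho)$ form a mirror pair with the same $Q_{1/2}$. By joint convexity, their measured relative entropy is at most $(D_0+D_1)/2$. It thus suffices to prove $Q\ge e^{-D/2}$ for mirror pairs, where $Q=Q_{1/2}$ and $D=D_0=D_1$. For such pairs, every $S_m$ is symmetric in its two arguments.

Suppose that $Q<1/2$. The identity

$$
\sqrt{\lambda\mu}=\frac{\lambda\sqrt\mu}{\sqrt\lambda+\sqrt\mu}+\frac{\mu\sqrt\lambda}{\sqrt\lambda+\sqrt\mu}
$$

gives $Q=2S_{m_{1/2,1}}(\rho,\sigma)\ge2\Theta$. Hence $\Theta<1/4$, and Lemma 3(b) proves the claim.

If $Q\ge1/2$ and $D\ge\log4$, the claim is immediate.

It remains to consider $D<\log4$. Define $t>0$ by $D=2t\operatorname{artanh}t$. At $t=3/4$ this expression equals $\frac34\log7>\log4$. Thus $t<3/4$, and $D/t^2\le\frac43\log7<2.6$. Consequently,

$$
\Delta:=t^2-0.228\,D\ge0.4\,t^2.
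$$

The basis of Lemma 1 has $J\le2D$, so $F\ge1-t^2$. Taking the better of the bounds in Lemmas 1 and 2(d) gives

$$
h_\tau\ge\frac{1-t^2}{1+\tau}+\max\{\Delta-2.02\,\tau,\,0\}.
$$

We have $Q=\frac1\pi\int_0^\infty\tau^{-1/2}h_\tau\,d\tau$, and mirror symmetry gives $h_{1/\tau}=\tau h_\tau$. Therefore

$$
Q=\frac2\pi\int_0^1\frac{h_\tau}{\sqrt\tau}\,d\tau
\ge1-t^2+\frac{8\,\Delta^{3/2}}{3\pi\sqrt{2.02}}
\ge1-t^2+0.15\,t^3\ge1-t^2+\frac{t^4}6.
$$

Factor the last polynomial as $(1-r_+t^2)(1-r_-t^2)$, with $r_\pm=\frac12\pm\frac1{2\sqrt3}$. The sums $r_+^n+r_-^n$ equal $1,\frac23,\frac12$ for $n=1,2,3$, and decrease thereafter. Hence

$$
-\log Q\le\sum_{n\ge1}\frac{r_+^n+r_-^n}{n}\,t^{2n}\le\sum_{n\ge1}\frac{t^{2n}}{2n-1}=\frac D2.\qquad∎
$$

The termwise bound $D_0\ge-2\log Q_{1/2}$ is false. To see this, build $\psi$ and $K$ from $p=(1-\zeta,\zeta)$, $q=(1-2\zeta,2\zeta)$ and $x_i=p_i/q_i$. By the stationarity argument in Lemma 2(b), this pair has $D_0=D(p\|q)\sim(1-\log2)\zeta$ as $\zeta\to0$. On the other hand, $\sqrt K=(K+\sqrt{\det K})/(1+2\sqrt{\det K})^{1/2}$ gives $-2\log Q_{1/2}\sim4(1-\log2)^2\zeta$, which is larger. Since $K>0$, the violation persists when $\psi$ is slightly depolarized.

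Finally, we remove the symmetry assumption for well-separated states.

**Theorem 5.** *Every full-rank pair with $\xi>1$ has $R_{\rm ad}\le\frac12+\frac1{8(\xi-1)}$. If $\xi\ge15$, then $R_{\rm ad}\le\frac12$.*

*Proof.* Exchanging the states if necessary, let $s\le1/2$ minimize $Q_s$. Put $y_0=sD_0-\xi$ and $y_1=(1-s)D_1-\xi$, so that

$$
1-2R_{\rm ad}=\frac{s\,y_0}{\xi+y_0}+\frac{(1-s)\,y_1}{\xi+y_1}. \tag{S7}
$$

Equation (6), applied in both directions, gives $y_0\ge-(1-s)^2$ and $y_1\ge-s^2$. The two terms in Eq. (S7) are therefore at least

$$
-\frac{s(1-s)^2}{\xi-1}\qquad\text{and}\qquad-\frac{s^2(1-s)}{\xi-1}.
$$

Their sum is at least $-1/[4(\xi-1)]$, which proves the first claim.

Let $\xi\ge15$. If $y_0>1$, the first term in Eq. (S7) exceeds $s/(\xi+1)$, and the sum is positive. The case $y_1>1$ is analogous. We may thus assume $|y_0|,|y_1|\le1$.

Set $\kappa=e^{-\xi/2}$. For $w>0$ we have $w^s\le1+w^{1-s}$, and hence

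$$
\frac{\kappa w^s}{1+\kappa w^s}+\frac1{(1+\kappa)(1+\kappa w^{1-s})}\le1.
$$

Take $w=\lambda_i/\mu_j$, multiply by $\lambda_i^{1-s}\mu_j^s|\langle u_i|v_j\rangle|^2$, and sum. Together with Lemma 2(a), this gives

$$
e^{-\xi}\ge S_{m_{s,1/\kappa}}(\rho,\sigma)+\frac{S_{m_{1-s,\kappa}}(\sigma,\rho)}{1+\kappa}\ge\Theta_0+\frac{\Theta_1}{1+\kappa}. \tag{S8}
$$

Here $\Theta_0$ and $\Theta_1$ are the quantities of Lemma 3 for these two functions and the two orderings of the states. In particular, $\Theta_0\le\kappa^2$ and $\Theta_1\le2\kappa^2$.

Apply Lemma 3(a) with $\zeta=\Theta$. Its remainder $\Theta+d\Theta[1+2\log(1/\Theta)]$ is increasing in $\Theta$ on the relevant range. For $\Theta_0$ it is at most $\kappa^2+\kappa(1+2\xi)<0.018$. For $\Theta_1$ it is below $10^{-5}$, while $\log(1+\kappa)<0.001$. Equation (S8) therefore implies

$$
a_0+a_1\le1.02,\qquad\text{where}\quad a_0=e^{-y_0-C(s)},\quad a_1=e^{-y_1-C(1-s)}.
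$$

Now use $-\log a\ge1-a$, the bound $sC(s)+(1-s)C(1-s)\le s(1-s)$, and $a_0\ge e^{-2}$. They give

$$
\begin{aligned}
s\,y_0+(1-s)y_1&\ge s(1-a_0)+(1-s)(a_0-0.02)-s(1-s)\\
&\ge s^2+(1-2s)e^{-2}-0.02\\
&\ge e^{-2}-e^{-4}-0.02>0.09.
\end{aligned}
$$

For $|y|\le1$ and $\xi\ge15$, we have $\xi y/(\xi+y)\ge y-1/14$. Equation (S7) then yields $\xi(1-2R_{\rm ad})>0.09-1/14>0$. ∎
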